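\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathrm{P}}
\renewcommand{\H}{\mathrm{H}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\um}{\mathbf{m}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Help}{\mathit{Help}}
\newcommand{\negl}{\operatorname{negl}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\cdepth}{\operatorname{depth}}
\newcommand{\List}{\operatorname{List}}

\title{Can Optiland Exist?\\[1ex]
\large Optimization, Learning and Nonuniform Cryptography Relative to an Oracle}
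\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Fortnow gives the name Optiland to a world that enjoys the benefits of $\P=\NP$ and keeps its cryptography, and asks for a complexity-theoretic account of it. We construct such a world relative to an oracle.

Fix any nondecreasing unbounded function $e(n)=n^{o(1)}$. Relative to our oracle, every $\NP$ optimization problem, and every game with $e(n)$ rounds, can be solved exactly in polynomial time on all but an $n^{-e(n)}$ fraction of any given polynomial-time sampleable distribution. The solver is also correct on every long enough instance of computational depth at most $e(n)\log n$. From samples alone, a learner finds a near-optimal next-token model for any data indistinguishable from the output of a sampling circuit of such depth. Yet trapdoor permutations, computable with a public advice string, are secure against all polynomial-size circuits.

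The parameters are at their limit. No world, with or without an oracle, keeps its cryptography if the error falls to $2^{-n^{\Omega(1)}}$, the games grow to $n^{\Omega(1)}$ rounds, the advice shrinks to logarithmic length, or the solver must abstain whenever it would be wrong.

A second oracle has one-way functions in place of trapdoor permutations. There, given the code of any sampling circuit whatsoever, efficient training nearly matches the loss of the best predictor of any given polynomial size.
\end{abstract}

\newpage
\setcounter{page}{1}

\section{Introduction}

\begin{quote}
Where does a wise man hide a leaf? In the forest. But what does he do if there is no forest? \dots\ He grows a forest to hide it in.

\hfill -- G. K. Chesterton~\cite{Che11}
\end{quote}

Machines now write programs and prove theorems, tasks that many of us expected to automate only if $\P=\NP$. Meanwhile our ciphers hold. Lance Fortnow~\cite{For22} named such a world Optiland, the mirror image of Russell Impagliazzo's Pessiland~\cite{Imp95}. In a recent paper~\cite{For26}, Fortnow argues that a model copes with complexity by treating what it can't predict as chance. He closes with a larger program: pass from modeling to optimization by way of average-case complexity, and so explain how Optiland is possible.

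There is reason to doubt that the destination exists. A one-way function is a recipe for sampling hard $\NP$ instances. If that recipe is a fixed program, then optimization fails on some sampleable distribution. This leaves one opening. A cipher, like a trained model, can be nonuniform. It can rely on a public string that was expensive to produce and is cheap to use.

We show that relative to an oracle this opening is wide enough. Public-key cryptography with advice can coexist with nearly everything that $\P=\NP$ would give us.

In Section~\ref{resultsec}, we state our two main theorems. For any nondecreasing unbounded $e(n)=n^{o(1)}$, the first gives an oracle with the following properties.
\begin{itemize}
\item We can find exact optima, minimize circuits and solve games with $e(n)$ rounds in polynomial time, with error $n^{-e(n)}$ on any polynomial-time sampleable distribution. The running time depends on that of the sampler. There is also a worst-case guarantee: only instances of large computational depth can make the solver fail.
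\item If data looks like the output of a sampling circuit of small computational depth, a learner finds a near-optimal model for it from samples. It recovers the structure and treats pseudorandomness as noise, as Fortnow describes.
\item With a public advice string, trapdoor permutations are secure against all polynomial-size circuits.
\end{itemize}
The second theorem trades trapdoor permutations for one-way functions. In return, training becomes near-optimal on every $\P/\poly$-sampleable distribution, provided the trainer sees the sampler.

In Section~\ref{oraclesec}, we build the oracle. We can't put a cipher behind a password, since an $\NP$ machine can guess passwords. So we hide it in a forest of decoys, and let the solver break all the decoys. That still fails, since an $\NP$ machine can run the solver and guess the place where it goes wrong. So we nest the forests. Each time the solver's budget squares, it learns all but one branch of the part it did not know. It fills in that branch with fresh randomness and answers as if the result were the real world.

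In Section~\ref{optsec}, we show that every instance, even a worst-case one, is sensitive to only a tiny fraction of the branches. To fool the solver you must nearly know which branch was redrawn. Section~\ref{cryptosec} proves security and Section~\ref{learnsec} proves the learning results.

In Section~\ref{limitsec}, we show that the error, the number of rounds, the level of security and the need for advice are essentially forced. So are the solver's silent mistakes. These limits hold with or without an oracle. Our positive results are relativized, and they show that no relativizing argument can rule out Optiland.

\section{Previous Work}

Oracles have long been used to test which of Impagliazzo's five worlds are consistent with standard techniques. Hoeteck Wee~\cite{Wee06} built a relativized Pessiland, and Impagliazzo~\cite{Imp11} a relativized Heuristica, where $\NP$ is easy on average and hard in the worst case.

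\subsection{How Our World Differs from Heuristica}

Shuichi Hirahara and Mikito Nanashima~\cite{HN21} extended Impagliazzo's oracle to make the whole polynomial-time hierarchy easy on average. The algorithms in both papers are errorless, which rules out cryptography even with advice (Proposition~\ref{limitprop}).

The closest work to ours is a second oracle of Hirahara and Nanashima~\cite{HN22}. There $\NP$ has error-prone heuristic schemes, while auxiliary-input one-way functions are secure against circuits of size $2^{o(n/\log n)}$. One can fairly read it as a first relativized Optiland. We borrow from these three papers the idea of a helper that sees more of a random oracle as its queries get longer.

A heuristic scheme pays time polynomial in $1/\delta$ for error $\delta$, so in polynomial time it promises only inverse-polynomial error. In the language of Lu\'is Antunes and Fortnow~\cite{AF09}, this corresponds to solving the instances of logarithmic computational depth. Our error can be any $2^{-n^{o(1)}}$ and our depth any $n^{o(1)}$, stopping just short of implying $\P=\NP$. We also go from $\NP$ to exact optimization and to games with $n^{o(1)}$ rounds, and from one-way functions to trapdoor permutations.

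\subsection{How Our World Differs from Quantum Algorithmica}

William Kretschmer, Luowen Qian, Makrand Sinha and Avishay Tal~\cite{KQST23} give an oracle where $\P=\NP$ and pseudorandom quantum states exist. Kretschmer, Qian and Tal~\cite{KQT25} extend this to quantum-computable trapdoor functions. Their ciphers survive because a classical machine can't evaluate them. Ours are classical, so breaking them is an ordinary $\NP$ problem that anyone can hand to the solver.

Those papers analyze the effect of redrawing one block of an oracle using the sensitivity of small-depth circuits, following Scott Aaronson, DeVon Ingram and Kretschmer~\cite{AIK22}. We use the same tool.

\subsection{Other Related Work}

Computational depth is due to Antunes, Fortnow, Dieter van Melkebeek and N.~V. Vinodchandran~\cite{AFMV06}. We use a sampling version of it, as do Hirahara and Nanashima~\cite{HN23}, who learn in time exponential in the depth when one-way functions do not exist. Halley Goldberg, Nanashima and Igor Oliveira~\cite{GNO26} survey learning across the five worlds.

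The security of random trapdoor permutations against circuits is due to Gennaro, Gertner, Katz and Trevisan~\cite{GGKT05}. We include a proof in the form we need, by the moment method of Impagliazzo and Kabanets~\cite{IK10}. Our trainer adapts the heavy-query attacks on key agreement~\cite{IR89,BM09} and the idea that advice about a random oracle acts like a few fixed entries~\cite{Unr07}. Yanyi Liu, Noam Mazor and Rafael Pass~\cite{LMP25} connect learning from the code of a sampler to public-key encryption.

\section{Preliminaries}

Throughout, $e$ is a fixed nondecreasing unbounded function from positive integers to positive integers with $e(n)=n^{o(1)}$. Logarithms are base 2, and $\negl(n)$ denotes a function that is $n^{-\omega(1)}$. All machines and circuits have access to the oracle, including samplers, verifiers and adversaries. Space bounds count the query tape.

\subsection{Circuits and Games}

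The \emph{size} of a circuit is the length of its description, in an encoding that spends at least one bit on each input, gate, wire and output. So a circuit of size $s$ makes at most $s$ queries, each of length at most $s$, and there are fewer than $2^{s+1}$ circuits of size at most $s$. A \emph{sampling circuit} is a circuit run on uniformly random inputs.

A \emph{game} with $k$ rounds is a sentence
\[
Q_1y_1\,Q_2y_2\cdots Q_ky_k\;[V(y_1,\dots,y_k)=1],
\]
where each $Q_i$ is $\exists$ or $\forall$, each $y_i$ is a nonempty block of Boolean variables and $V$ is an oracle circuit. Its size is the length of its description and its \emph{value} is its truth value.

\begin{definition}
$\G_e$ is the class of functions computed by deterministic polynomial-time machines that, on inputs of length $n$, may ask for the values of games with at most $e(n)$ rounds.
\end{definition}

Since $e$ is unbounded, $\G_e$ contains every function computable in polynomial time with queries to the polynomial-time hierarchy. That includes finding an exactly optimal solution to any $\NP$ optimization problem, and finding the smallest circuit equivalent to a given one.

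\subsection{Models and Loss}

A \emph{model} on $\{0,1\}^n$ is a circuit that maps each prefix to a rational number, the probability that the next bit is 1. We identify it with the distribution $\mu$ that it defines. Its \emph{loss} on a distribution $D$ is
\[
\loss_D(\mu)=\Ex_{x\sim D}[\log(1/\mu(x))],
\]
which is at least the entropy $\H(D)$. Its \emph{max-entropy} is $\max_x\log(1/\mu(x))$. A family of models is \emph{efficient} if its size and max-entropy are polynomial in $n$. This is Fortnow's abstraction of a trained neural net.

A \emph{predictor} is a model whose outputs are $m$-bit binary fractions for some $m$, with 0 read as $2^{-m}$. A predictor of size $s$ has max-entropy at most $ns$.

Two families of distributions are \emph{indistinguishable} if every polynomial-size circuit family has negligible advantage in telling them apart.

\begin{lemma}[{Fortnow~\cite[Theorem 6.1]{For26}}]
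\label{fortnowlem}
If $D$ and $D'$ are indistinguishable and $\mu$ is efficient, then $|\loss_D(\mu)-\loss_{D'}(\mu)|\leq\negl(n)$.
\end{lemma}

This holds relative to every oracle, since a distinguisher can accept $x$ with probability proportional to $\log(1/\mu(x))$.

\subsection{Computational Depth}

Fix a universal prefix-free oracle machine with logarithmic simulation overhead. Let $\K(x)$ be the length of its shortest program for $x$. Let $\um^b(x)$ be the sum of $2^{-|p|}$ over the programs $p$ that output $x$ within $b$ steps, so $\sum_x\um^b(x)\leq 1$.

\begin{definition}
Let $\cdepth^b(x)=\log(1/\um^b(x))-\K(x)$. A string $x$ is \emph{$b$-shallow} if $|x|\leq b$ and $\cdepth^b(x)\leq e(b)\log b$. A circuit is $b$-shallow if its description is.
\end{definition}

A $b$-shallow string is $b'$-shallow for every $b'\geq b$. Our depth is at most the usual difference between time-bounded and unbounded Kolmogorov complexity, so our results hold for that notion as well.

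Efficient processes produce shallow strings. If $D$ is polynomial-time sampleable, then $\um^{b(n)}(x)\geq D_n(x)/n^{O(1)}$ for some polynomial $b$. By Kraft's inequality, $\K(x)<\log(1/D_n(x))-k$ with probability at most $2^{-k}$. So a sample is $b(n)$-shallow except with negligible probability.

\subsection{Sensitivity}

The \emph{sensitivity} of a Boolean function $F$ at $u$ is the number of coordinates of $u$ whose flip changes $F(u)$. We prove the following variant of a bound from~\cite{AIK22} in Appendix~\ref{sensapp}.

\begin{lemma}
\label{senslem}
Let $F$ be computed by $k$ layers of unbounded fan-in AND and OR gates, at most $2^m$ gates in all, on top of decision trees of depth at most $m$. For uniform $u$, the sensitivity of $F$ at $u$ is less than $(20m)^{k+1}$ except with probability at most $2^{1-m}$.
\end{lemma}

\section{What Optiland Delivers}
\label{resultsec}

Our solver takes a budget $b$ in unary, which one can think of as the size of the model.

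\begin{theorem}
\label{mainthm}
There is an oracle relative to which all of the following hold.
\begin{enumerate}
\item \textbf{Optimization.} For every $f\in\G_e$ there is a deterministic polynomial-time algorithm $A$ with two properties.
\begin{enumerate}
\item For all sufficiently large $b$, $A(x,1^b)=f(x)$ for every $b$-shallow $x$.
\item Let $D_n$ be distributions on $\{0,1\}^n$ sampleable in polynomial time $t(n)\geq n$. For all sufficiently large $b$ and all $n$ with $t(n)\leq b$,
\[
\Pr_{x\sim D_n}[A(x,1^b)\neq f(x)]\leq b^{-e(b)}.
\]
\end{enumerate}

\item \textbf{Learning.} One polynomial-time learner has the following property. Let $b(n)\geq n$ be a polynomial, let $P_n$ be $b(n)$-shallow sampling circuits whose $n$-bit outputs have entropy $h(n)$, and let $D_n$ be any distributions indistinguishable from these outputs. For all sufficiently large $n$, given $1^{b(n)}$ and $b(n)^6$ samples from $D_n$, with probability at least $1-2^{-n}$ the learner outputs a model $\mu$ with max-entropy at most $2b(n)$ and
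\[
\loss_{D_n}(\mu)\leq h(n)+1/b(n).
\]
Every efficient model has loss at least $h(n)-\negl(n)$ on $D_n$.

\item \textbf{Cryptography.} There is a family of trapdoor permutations whose algorithms run in time polynomial in the security parameter $\lambda$, given at most $\lambda$ bits of public advice. For all sufficiently large $\lambda$, no circuit of size less than $S$ inverts it with probability more than $1/S$, where $S=S(\lambda)$ satisfies
\[
20\,e(S)\log S>\lambda.
\]
The advice can be computed from $S$ in time $S^{1/2+o(1)}$.
\end{enumerate}
\end{theorem}

Since $e(S)\log S=S^{o(1)}$, the security $S(\lambda)$ is always superpolynomial. Standard black-box constructions~\cite{Gol} then give pseudorandom generators and public-key encryption with the same advice. For $e(n)\approx\log n$ the error is about $n^{-\log n}$ and the security is $2^{\Omega(\sqrt\lambda)}$. For $e(n)\approx\log\log n$ the error is still negligible and the security is $2^{\Omega(\lambda/\log\lambda)}$. Nobody has to be trusted with the advice. It comes from a single public computation that costs far less than an attack.

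Part~2 can't cover all sampling circuits, because a learner can't recover the key of a pseudorandom function from samples~\cite[Section 8.2]{For26}. If we show the learner the sampler and give up trapdoors, we can drop every restriction on the sampler.

\begin{theorem}
\label{trainthm}
There is an oracle relative to which parts~1 and~2 of Theorem~\ref{mainthm} hold, part~3 holds with one-way functions in place of trapdoor permutations, and there is a probabilistic polynomial-time trainer with the following property. For all sufficiently large $s$ and every sampling circuit $P$ of size at most $s$, with output distribution $D$, the trainer on input $(P,1^s)$ outputs with probability at least $1-2^{-s}$ a predictor $\mu$ such that
\[
\loss_D(\mu)\leq\loss_D(C)+1/s
\]
for every predictor $C$ of size at most $s$.
\end{theorem}

Building on Vadhan and Zheng~\cite{VZ12}, Fortnow identifies the best loss of polynomial-size predictors with the next-bit pseudoentropy of the data. In the world of Theorem~\ref{trainthm} that quantity can far exceed the entropy, and efficient training keeps up with it at every size.

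\section{Growing the Forest}
\label{oraclesec}

We choose the oracle at random and show that each property holds almost surely. For $j\geq1$ let
\[
N_j=2^{2^j},\qquad e_j=e(N_j),\qquad E_j=N_j^{\,e_j},\qquad d_j=10\log E_j.
\]
Let $j(b)$ be the least $j$ with $N_j>b$. For $b\geq2$ we have $N_{j(b)}\leq b^2$ and $E_{j(b)}\geq b^{e(b)}$. Since $d_{j+1}\geq2d_j$, we also have $d_1+\dots+d_j\leq2d_j=N_j^{o(1)}$.

\subsection{Ciphers}

A \emph{name} of level $j$ is a string of length $d_1+\dots+d_j$. A name \emph{extends} each of its prefixes, itself included. A \emph{cipher} of level $j$ is a random table on strings of length $\kappa_j=4\log N_{j+1}$.
\begin{itemize}
\item For Theorem~\ref{mainthm}, choose a random permutation $g$, which maps secret keys to public keys, and an independent random permutation $\pi_p$ for each public key $p$. The table lists $g(k)$, $\pi_p(x)$ and $\pi_{g(k)}^{-1}(y)$ for all $k$, $p$, $x$ and $y$.
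\item For Theorem~\ref{trainthm}, the table lists a random function from $\{0,1\}^{\kappa_j}$ to $\{0,1\}^{\kappa_j}$.
\end{itemize}
A \emph{forest} assigns to every name an independent cipher of the same level. A query to a forest gives a name and a position, and gets back one bit of that name's table. Malformed queries get 0.

Draw independent forests $T^0,T^1,T^2,\dots$. The forest $T^0$ is the real one and the others are stand-ins. Independently draw $\Omega_j$ uniformly from $\{0,1\}^{d_j}$ for each $j$. Write $\Omega_{\leq j}$ for the name $\Omega_1\cdots\Omega_j$ and $\Omega_{<j}$ for $\Omega_{\leq j-1}$.

\subsection{The Helper}

Let $Z_j$ be a language that gives bit-by-bit access to
\begin{itemize}
\item the strings $\Omega_1,\dots,\Omega_j$, and the set of well-formed forest queries,
\item the forests $T^1,\dots,T^j$, and
\item the forest $T^0$ at all names that do \emph{not} extend $\Omega_{\leq j}$.
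\end{itemize}
For $i<j$ we can answer queries to $Z_i$ using $Z_j$. Define
\[
\Help=\{\langle j,M,y,1^\ell\rangle:\ \ell\geq N_j\text{ and the deterministic machine }M^{Z_j}\text{ accepts }y\text{ in space }\ell\}.
\]
Our oracle $O$ is the disjoint union of $T^0$ and $\Help$.

For $\sigma\in\{0,1\}^{d_j}$, define $O_{j,\sigma}$ on queries shorter than $N_j$ to agree with $O$, except that forest queries at names extending $\Omega_{<j}\sigma$ are answered from $T^j$. The \emph{twin world} of level $j$ is $O_j=O_{j,\Omega_j}$.

Let $\F_j$ consist of all the forests together with $\Omega_{<j}$. The string $\Omega_j$ is uniform and independent of $\F_j$.

\begin{lemma}
\label{basiclem}
Let $j\geq2$.
\begin{enumerate}
\item The answers of $\Help$ to queries shorter than $N_j$ are determined by $Z_{j-1}$. So the answers of $O$ and of each $O_{j,\sigma}$ to such queries are determined by $\F_j$.
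\item Given $1^{N_j}$, a polynomial-time algorithm with oracle $O$ can compute any function, with polynomially long output, that is computable in polynomial space with oracle $Z_j$ or $O_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A string $\langle i,M,y,1^\ell\rangle\in\Help$ shorter than $N_j$ has $N_i\leq\ell<N_j$, so $i<j$. This gives part~1.

For part~2 with oracle $Z_j$, ask $\Help$ for each output bit, padding the query to the space bound. A machine with oracle $Z_j$ can in turn simulate $O_j$ in polynomial space. It reads the forest answers directly from $Z_j$, and answers a short query to $\Help$ by running the machine named in the query with the appropriate $Z_i$.
\end{proof}

\section{Optimization Is Easy}
\label{optsec}

The solver evaluates games in the twin world. For a game $z$ of size less than $N_j$, let $\List_j(z)$ be the set of $\sigma\in\{0,1\}^{d_j}$ such that $z$ has different values under $O$ and $O_{j,\sigma}$. This set is determined by $\F_j$, and the twin world gets $z$ wrong exactly when $\Omega_j\in\List_j(z)$.

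\subsection{Every Game Has a Short List}

\begin{lemma}
\label{listlem}
Almost surely, for all sufficiently large $j$, every game $z$ of size less than $N_j$ with at most $e_j$ rounds has $|\List_j(z)|\leq E_j^4$.
\end{lemma}

\begin{proof}
Fix $j$ and $z$, and condition on $\Omega_{<j}$. For each $\sigma\in\{0,1\}^{d_j}$, let $X_\sigma$ and $Y_\sigma$ be the parts of $T^0$ and $T^j$ at names extending $\Omega_{<j}\sigma$. Condition also on everything in the forests outside these parts. This fixes $Z_{j-1}$, and with it every answer that $z$ can get from $\Help$.

The parts $X_\sigma$ and $Y_\sigma$ are all independent, and $X_\sigma$ has the same distribution as $Y_\sigma$. So we can generate them by drawing two independent copies $W_\sigma^0$ and $W_\sigma^1$ and a uniform bit $u_\sigma$, and setting
\[
X_\sigma=W_\sigma^{u_\sigma},\qquad Y_\sigma=W_\sigma^{1-u_\sigma}.
\]
Fix all the copies. The value of $z$ under $O$ is now a function $F(u)$ of the uniform vector $u$. Passing to $O_{j,\sigma}$ amounts to flipping $u_\sigma$, so $|\List_j(z)|$ is the sensitivity of $F$ at $u$.

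Each oracle answer depends on at most one bit of $u$. So for each assignment to the variables of the game, its circuit is a decision tree in $u$ of depth less than $N_j$. The quantifiers add at most $e_j$ layers of AND and OR gates, with at most $2^{N_j}$ gates in all. Apply Lemma~\ref{senslem} with $m=2N_j$. For $N_j\geq40$, the sensitivity is at most $(40N_j)^{e_j+1}\leq E_j^4$ except with probability $2^{1-2N_j}$.

There are fewer than $2^{N_j}$ games, so the claim fails at level $j$ with probability at most $2^{1-N_j}$. These bounds have a finite sum, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

There are $E_j^{10}$ possible values of $\Omega_j$. So even a source with unlimited time and complete knowledge of $\F_j$ produces a wrongly answered game with probability at most $E_j^{-6}$, once the lists are short.

\subsection{Only Deep Instances Find the Branch}

We state the next step in a general form, since we need it again for learning.

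\begin{lemma}
\label{deeplem}
For each $j$ and each string $x$ shorter than $N_j$, let $\Lambda_j(x)\subseteq\{0,1\}^{d_j}$ be determined by $\F_j$, and let $B_j=\{x:\Omega_j\in\Lambda_j(x)\}$. Suppose a fixed program with oracle $O$ computes $B_j$ from $j$ and $e_j$. Suppose also that almost surely, for all sufficiently large $j$, every $\Lambda_j(x)$ has at most $E_j^5$ elements. Then almost surely:
\begin{enumerate}
\item For all sufficiently large $b$, no $b$-shallow string is in $B_{j(b)}$.
\item For every $D$ sampleable in polynomial time $t(n)\geq n$, all sufficiently large $j$ and all $n$ with $t(n)<N_j$, we have $D_n(B_j)\leq E_j^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call level $j$ good if every $\Lambda_j(x)$ has at most $E_j^5$ elements. This event is determined by $\F_j$. Let $w$ be any nonnegative weighting of strings, with total weight at most 1, that is determined by $\F_j$. Given $\F_j$, at a good level each string is in $B_j$ with probability at most $E_j^5/E_j^{10}$. By Markov's inequality,
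\begin{equation}
\label{markov}
\Pr\big[j\text{ is good and }w(B_j)>E_j^{-2}\big]\leq E_j^{-3}\leq N_j^{-3}.
\end{equation}

For part~2, fix a clocked sampler. If $t(n)<N_j$ then $D_n$ is determined by $\F_j$, by Lemma~\ref{basiclem}. There are fewer than $N_j$ such $n$. So by~\eqref{markov}, the probability that $j$ is good and the bound fails for one of them is at most $N_j^{-2}$. Apply Borel--Cantelli, and note that there are only countably many samplers.

For part~1, let $w_j=\um^{N_j-1}$, which is also determined by $\F_j$. By~\eqref{markov} and Borel--Cantelli, almost surely $w_j(B_j)\leq E_j^{-2}$ for all large $j$. The numbers $E_j^2w_j(x)$ for $x\in B_j$ then sum to at most 1, and we can compute them from $j$ and $e_j$ using $O$. A Shannon--Fano code gives, for every $x\in B_j$ with $w_j(x)>0$,
\[
\K(x)\leq\log(1/w_j(x))-2\log E_j+O(1+\log j+\log e_j).
\]
Let $j=j(b)$, so that $\um^b(x)\leq w_j(x)$. Since $\log E_j=e_j2^j$, the last term above is $o(\log E_j)$. So for large $b$ every $x\in B_j$ has
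\[
\cdepth^b(x)>\log E_j\geq e(b)\log b,
\]
where the depth is infinite if $\um^b(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}, part 1]
Fix a machine $R$ that asks about games, clocked by a nondecreasing polynomial $q(n)\geq n$. There are countably many such machines, so it is enough to handle each one almost surely.

The \emph{true run} of $R$ on $x$ is the run in which each game gets its value under $O$. If $q(|x|)<N_j$, let $\Lambda_j(x)$ be the union of $\List_j(z)$ over the games $z$ with at most $e_j$ rounds asked in the true run. Otherwise let $\Lambda_j(x)$ be empty.

When $q(|x|)<N_j$ the true run depends only on queries shorter than $N_j$, so $\Lambda_j(x)$ is determined by $\F_j$. By Lemma~\ref{listlem} it has at most $N_jE_j^4\leq E_j^5$ elements for large $j$. We can compute $B_j$ by finding true values by brute force and twin values through $\Help$. So Lemma~\ref{deeplem} applies.

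Now suppose $R$ computes $f\in\G_e$. On input $(x,1^b)$ with $|x|\leq b$, the algorithm $A$ sets $j=j(q(b))$ and runs $R$, answering each game with its value under $O_j$. Games can be evaluated in polynomial space, so $A$ runs in polynomial time by Lemma~\ref{basiclem}. Every game in the true run has at most $e(|x|)\leq e_j$ rounds. So if $x\notin B_j$, then by induction on the games asked, $A$ follows the true run and outputs $f(x)$.

A $b$-shallow string is $q(b)$-shallow, so part~1 of Lemma~\ref{deeplem} gives (a). Part~2 gives (b), since $E_j^{-2}\leq b^{-e(b)}$.
\end{proof}

Nothing in this section depends on the kind of cipher, so part~1 holds for both oracles.

\section{Cryptography Is Secure}
\label{cryptosec}

We use the real cipher at the name $\Omega_{\leq j}$. An inverter receives $(p,\pi_p(x))$ for a random key and a random $x$, or for the second oracle the image of a random $x$, and must find a preimage.

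\begin{lemma}
\label{seclem}
For either oracle, almost surely, for all sufficiently large $j$, no circuit of size less than $S=N_{j+1}$ inverts the cipher of $T^0$ at $\Omega_{\leq j}$ with probability more than $1/S$.
\end{lemma}

\begin{proof}
Condition on all the random choices except this one cipher. That fixes $Z_j$, and so fixes all answers of $\Help$ to queries shorter than $S$. Fix a circuit $C$ of size less than $S$. It is now a fixed procedure that makes fewer than $S$ queries to a random cipher on strings of length $\kappa$, where $2^\kappa=S^4$. We let each query return a whole $\kappa$-bit entry.

Let $\alpha$ be the success probability of $C$, as a function of the cipher. Then $\Ex[\alpha^S]$ is the probability that $C$ succeeds on $S$ independent challenges. We run the challenges in order and reveal entries of the cipher only when needed. We make $C$ evaluate the cipher on its own output, and query $g(k)$ before any inverse query with secret key $k$. Each challenge reveals at most $2S$ entries, for a total of at most $Q=2S^2$. We claim that for large $S$, whatever has been revealed so far, the next challenge succeeds with probability at most $3Q/2^\kappa$.

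For trapdoor permutations, the challenge $(p,y)$ is uniform and independent of the cipher. The key $p$ has appeared in an earlier entry with probability at most $Q/2^\kappa$. Suppose it has not. Then $C$ can't make an inverse query to $\pi_p$ until a query to $g$ returns $p$. To succeed it needs either such a query or, before that, a forward query to $\pi_p$ that returns $y$. Each new query does this with probability at most $1/(2^\kappa-Q)$. The total is at most $Q/2^\kappa+2S/(2^\kappa-Q)\leq3Q/2^\kappa$.

For random functions, we reveal the hidden input $x$ at the end of its challenge. It is an already revealed point with probability at most $Q/2^\kappa$. If not, its image $y$ is uniform, and equals an already revealed value with probability at most $Q/2^\kappa$. Each of the at most $S$ new queries is $x$ with probability at most $1/(2^\kappa-Q)$, and otherwise returns $y$ with probability $2^{-\kappa}$. The total is again at most $3Q/2^\kappa$.

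So $\Ex[\alpha^S]\leq(6/S^2)^S$, and by Markov's inequality $\Pr[\alpha>1/S]\leq(6/S)^S\leq4^{-S}$ for $S\geq24$. Take a union bound over the fewer than $2^S$ circuits and apply Borel--Cantelli.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}, part 3]
For large $\lambda$, let $j$ be the largest level with $d_1+\dots+d_j\leq\lambda$. The advice is $\Omega_{\leq j}$ and $S=N_{j+1}$. Key generation, evaluation and inversion with the secret key are table lookups on strings of length $\kappa_j\leq d_j\leq\lambda$. Security follows from Lemma~\ref{seclem}, and by the choice of $j$,
\[
\lambda<2d_{j+1}=20\,e(S)\log S.
\]
Finally, we can read $\Omega_{\leq j}$ from $Z_j$ with $N_j^{o(1)}$ queries to $\Help$, each of length $O(N_j)$, and $N_j=\sqrt S$.
\end{proof}

The same proof gives the one-way functions of Theorem~\ref{trainthm}.

Publishing the advice does not spoil the solver for other work. A game that never consults a redrawn cipher has the same value in both worlds, however deep it is and whatever ciphertexts it contains.

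\section{Learning Treats Cryptography as Noise}
\label{learnsec}

\subsection{Learning from Samples}

The learner picks the most likely explanation of its data in the twin world. The proof works for both oracles.

\begin{proof}[Proof of Theorem~\ref{mainthm}, part 2]
We first show that shallow samplers barely notice the change of worlds. For a sampling circuit $P$ of size less than $N_j$, let $\Lambda_j(P)$ be the set of $\sigma$ such that $P^O$ makes a forest query at a name extending $\Omega_{<j}\sigma$ with probability more than $1/E_j$. For other strings let $\Lambda_j$ be empty. These probabilities are determined by $\F_j$, and their sum over $\sigma$ is at most $N_j$. So $|\Lambda_j(P)|\leq N_jE_j\leq E_j^5$. We can compute $B_j$ by brute force after reading $\Omega_{\leq j}$ through $\Help$, so Lemma~\ref{deeplem} applies.

Write $b=b(n)$ and $j=j(b)$. For large $n$ the $b$-shallow circuit $P_n$ is not in $B_j$. Its runs under $O$ and $O_j$ on the same coins then differ with probability at most $1/E_j\leq n^{-e(n)}$. Let $D'_n$ be its output distribution under $O_j$. It follows that $D'$ is indistinguishable from $D$. Entropy on $\{0,1\}^n$ changes negligibly under a negligible change in statistical distance, so $|\H(D'_n)-h(n)|\leq\negl(n)$.

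For each sampling circuit $P$ of size at most $b$ with $n$ outputs, define
\[
\mu_P(x)=(1-2^{-b})\Pr[P^{O_j}\text{ outputs }x]+2^{-b-n}.
\]
The max-entropy of $\mu_P$ is at most $2b$. The probability of any prefix under $\mu_P$ is a fraction with $O(b)$ bits, computable in polynomial space with oracle $O_j$. So by Lemma~\ref{basiclem}, from $P$ we can build a model of size $b^{O(1)}$ with oracle $O$ that computes $\mu_P$. By the same lemma we can find in polynomial time the $P$ that maximizes the product of $\mu_P(x)$ over the samples. The learner outputs the model $\mu$ for this $P$.

By Hoeffding's inequality, the average loss of a given $\mu_P$ on $b^6$ samples is within $1/(4b)$ of $\loss_{D_n}(\mu_P)$ except with probability $2\exp(-b^2/32)$. There are fewer than $2^{b+1}$ circuits. So for large $n$, with probability at least $1-2^{-n}$,
\[
\loss_{D_n}(\mu)\leq\loss_{D_n}(\mu_{P_n})+\frac1{2b}.
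\]
The family $\mu_{P_n}$ is efficient and $\mu_{P_n}\geq(1-2^{-b})D'_n$. By Lemma~\ref{fortnowlem},
\[
\loss_{D_n}(\mu_{P_n})\leq\loss_{D'_n}(\mu_{P_n})+\negl(n)\leq\H(D'_n)+\negl(n)\leq h(n)+\negl(n),
\]
which gives the upper bound. For any efficient $\nu$, the same lemma gives $\loss_{D_n}(\nu)\geq\loss_{D'_n}(\nu)-\negl(n)\geq h(n)-\negl(n)$.
\end{proof}

For example, take an unknown shallow sampler and replace its coins with the output of a pseudorandom generator. Fortnow shows that this replacement barely changes the loss of any efficient model~\cite[Corollary 6.2]{For26}. In our world a learner also finds a near-optimal model, while the generator stays secure.

\subsection{Training on Any Sampler}

It remains to build the trainer of Theorem~\ref{trainthm}. The difficulty is that both the sampler and the competing predictor may hold advice about the secure ciphers, and the trainer never sees the predictor's advice.

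\begin{proof}[Proof of Theorem~\ref{trainthm}]
Let $j=j(s)$ and condition on $Z_{j-1}$. Call a well-formed forest query of length at most $s$ \emph{hidden} if its name extends $\Omega_{<j}$. The answers to hidden queries are independent uniform bits. All other queries of length at most $s$ can be answered in polynomial space from $Z_{j-1}$. Set
\[
\epsilon=\frac1{8s},\qquad M=s^8,\qquad q=2s^2M,\qquad\tau=\frac{\epsilon}{qs^2}.
\]

A \emph{patched predictor} $(C,a)$ is a predictor $C$ of size at most $s$ together with a list $a$ of answers to at most $q$ hidden queries, which $C$ uses in place of the oracle's answers. A \emph{trial} of a predictor $\mu$ runs $P$ on fresh coins to get $x$ and returns $\log(1/\mu(x))$. A trial of a patched predictor makes at most $2s^2$ queries and returns a value in $[0,s^2]$. We compute this value to within $2^{-s}$ by a fixed procedure and use the rounded values until the last line of the proof.

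\medskip\noindent\textbf{The trainer.}
The trainer keeps the set $\rho$ of hidden answers it has read. Let $\Pr_\rho$ and $\Ex_\rho$ refer to fresh coins, with the unread hidden answers chosen uniformly. The trainer runs $s^5$ rounds of three steps.
\begin{enumerate}
\item While some unread hidden query is asked by $P$ with $\Pr_\rho$-probability at least $\tau$, read the first such query.
\item Find the patched predictor $\mu$ that minimizes $\Ex_\rho[\text{trial of }\mu]$. Let $v$ be the minimum.
\item Run $M$ trials of $\mu$ with the real oracle, adding the hidden answers seen to $\rho$. Record the average as the \emph{score} of $\mu$.
\end{enumerate}
It outputs the predictor with the least score. The searches in steps~1 and~2 take polynomial space with oracle $Z_{j-1}$, so they take polynomial time with $\Help$. They reveal nothing about the hidden answers. So given the trainer's history, the unread hidden answers really are uniform.

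\medskip\noindent\textbf{Four rare events.}
Fix $P$. Call an event \emph{rare} if its probability over the hidden answers and the coins is $2^{-\Omega(s^2)}$, with an absolute constant in the exponent. We show that each of the following is rare.

\emph{(i) In a given round, step~1 reads more than $2s^3/\tau$ queries.} Starting from any point in the loop, let $Y$ be the number of reads remaining. Consider a run of $P$ on the real oracle with independent coins. Given the history before a read, this run asks the query being read with probability at least $\tau$. The queries read are distinct and the run asks at most $s$, so $\tau\Ex[Y]\leq s$. By Markov's inequality, each batch of $2s/\tau$ reads ends the loop with probability at least $1/2$. So $s^2$ batches fail to end it with probability at most $2^{-s^2}$. The trainer gives up if this happens.

\emph{(ii) A given score differs from the true loss of its predictor by more than $\epsilon$.} Once we fix the oracle and the predictor, the trials are independent. Apply Hoeffding's inequality with $M\epsilon^2/s^4=s^2/64$.

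\emph{(iii) In every round the score exceeds $v+\epsilon$.} Given the history before step~3, the score is nonnegative and has mean $v\leq s^2$. It exceeds $v+\epsilon$ with probability at most $v/(v+\epsilon)\leq1-1/(16s^3)$. There are $s^5$ rounds.

\emph{(iv) In a given round, a given predictor $C$ of size at most $s$ has true loss below $v-3\epsilon$.} Fix the history up to the end of step~1, and imagine running $M$ trials of $C$ with the real oracle. Before one of these trials, let $a$ be the hidden answers outside $\rho$ that the earlier ones have seen. There are at most $q$ of them, and the conditional mean of the next trial is $\Ex_{\rho\cup a}[\text{trial of }C]$.

We compare this with $\Ex_\rho[\text{trial of }(C,a)]$, which is at least $v$. Draw the hidden answers according to $\Pr_\rho$, and get a second oracle by overwriting them with $a$. The second oracle is distributed according to $\Pr_{\rho\cup a}$. The patched predictor $(C,a)$ behaves on the first oracle as $C$ does on the second. The sampler behaves the same on both unless, on the first, it asks a query listed in $a$. Because step~1 has ended, this has probability at most $q\tau$. Therefore
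\[
\Ex_{\rho\cup a}[\text{trial of }C]\geq v-q\tau s^2=v-\epsilon.
\]
By Azuma's inequality, it is rare for the $M$ trials to average less than $v-2\epsilon$. By Hoeffding's inequality, it is rare for their average to exceed the true loss of $C$ by more than $\epsilon$. Event (iv) implies one of the two, so it is rare.

\medskip\noindent\textbf{Putting it together.}
Suppose none of these events occurs, for any round or any $C$. Some round has score at most its $v+\epsilon$, so the output has true loss at most $v+2\epsilon$. Every $C$ has true loss at least $v-3\epsilon$ for the same $v$. So the output is within $5\epsilon$ of every $C$.

There are $2^{O(s)}$ events in all, so the trainer fails on $P$ with probability $2^{-\Omega(s^2)}$ over the oracle and its coins. By Markov's inequality and a union bound over $P$, for all but a $2^{-\Omega(s^2)}$ fraction of oracles it fails on each $P$ with probability at most $2^{-s}$. By Borel--Cantelli, almost surely this holds for all large $s$. Undoing the rounding, the excess loss is at most $5\epsilon+2^{1-s}\leq1/s$.
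\end{proof}

\section{The Borders of Optiland}
\label{limitsec}

Theorem~\ref{mainthm} can't be pushed much further. The arguments in this section are standard, and they hold in the real world and relative to every oracle.

\begin{proposition}
\label{limitprop}
Suppose some function computable by polynomial-size circuits is one-way against polynomial-size circuits.
\begin{enumerate}
\item For some $\NP$ language and polynomial-time sampleable distribution, no polynomial-time algorithm has error $2^{-n^{\Omega(1)}}$.
\item For every $\delta>0$ there are a function computable with games of $n^\delta$ rounds and a polynomial-time sampleable distribution on which no polynomial-time algorithm has negligible error.
\item For some $\NP$ language, no polynomial-time algorithm that may abstain but is never wrong gives an answer on half the inputs of every length.
\item If the one-way function is computable in polynomial time with $O(\log n)$ bits of advice, then for some $\NP$ search problem and polynomial-time sampleable distribution, no polynomial-time algorithm has negligible error.
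\end{enumerate}
\end{proposition}

\begin{proof}
The hypothesis implies $\NP\not\subseteq\P/\poly$. Let $L$ be $\NP$-complete.

For part~1, choose $m<n$ and $x\in\{0,1\}^m$ uniformly, output $x10^{n-m-1}$, and ask whether $x\in L$. Each $x$ has probability $2^{-m}/n$. An algorithm with error $2^{-n^\gamma}$ is correct whenever $m<n^\gamma-\log n$, which puts $L$ in $\P$.

For part~2, we follow Beaver and Feigenbaum~\cite{BF90}. Take the multilinear extension of $L$ on $m$-bit inputs over the field of size $2^{\lceil\log(m+2)\rceil}$. It is computable in polynomial space, so each of its bits is the value of a game with $m^{O(1)}$ rounds. Pad a uniformly random point to length $n=m^c$, with $c$ large enough that the number of rounds is at most $n^\delta$. Given an algorithm with negligible error, we recover the value at any point by interpolating from $m+1$ points on a random line through it. Then $\NP\subseteq\BPP\subseteq\P/\poly$.

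For part~3, we use the natural proofs argument~\cite{RR97}. Consider the language of strings $z$ printed within $|z|^2$ steps by a program of at most $|z|/2$ bits. By~\cite{HILL99} there is a pseudorandom generator with polynomial-size circuits. Iterating it stretches a $\lambda$-bit seed to $\lambda^c$ bits. For a large constant $c$ every output is in the language, since the program needs only the circuit and the seed. The algorithm never rejects these outputs, but it rejects nearly half of all strings or more, and so breaks the generator.

For part~4, choose the advice and the input at random, and ask for a preimage given the advice and the output. The right advice has inverse-polynomial probability, so an algorithm with negligible error inverts the function.
\end{proof}

Part~3 says that in Optiland a solver can't learn to say ``I don't know'' every time it would be wrong. Some confident mistakes are the price of secure cryptography.

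The padded strings of part~1 have depth at most $m+O(\log n)$ at a polynomial time bound, so the depth threshold can't be raised to $b^{\Omega(1)}$ either. They also show that our security is optimal up to a polynomial. With error $n^{-e(n)}$ we can decide any $\NP$ language on all inputs shorter than $(e(n)-1)\log n$ in time $n^{O(1)}$. Suppose $20\,e(S)\log S>\lambda$ and take $n=S^c$ for a large constant $c$. Then any trapdoor permutation whose advice, keys and inputs have $O(\lambda)$ bits can be inverted in time $S^{O(1)}$.

Finally, our two theorems can't be merged. Given trapdoor permutations on $\{0,1\}^\kappa$, let $P$ contain a public key $p$ and output $(\pi_p(x),x)$. A small predictor that holds the secret key has loss at most $\kappa+1/2$. So the trainer of Theorem~\ref{trainthm} would find a $\mu$ with loss at most $\kappa+1$. The first $\kappa$ bits are uniform and cost at least $\kappa$, which leaves $\Ex[\log(1/\mu(x\mid\pi_p(x)))]\leq1$. By Jensen's inequality, prompting $\mu$ with $\pi_p(x)$ would return $x$ with probability at least $1/2$.

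\section{Conclusions}

Relative to an oracle, Optiland exists. We can optimize exactly, play games of $n^{o(1)}$ rounds and learn, with negligible error on efficiently generated instances, while ciphers with public advice remain secure.

The solver works the way Fortnow says a model does. It knows most of its world, and it replaces the rest with randomness. That guess changes the answer only for instances that nearly pin down the unknown part, and such instances are computationally deep. Cryptography lives among them. One expensive public computation finds the place, and afterward everyone can use it cheaply.

\section{Future Work}

\subsection{Real ciphers}

Our ciphers are random tables. Is there an oracle that solves ordinary satisfiability on sampleable distributions, in the sense of Theorem~\ref{mainthm}, while some ordinary circuit stays one-way against circuits that query it? That would rule out adaptive black-box reductions from worst-case to average-case $\NP$, a long-standing problem.

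\subsection{Deep data}

From samples alone we handle data that looks shallow, and given the sampler our second world handles every sampling circuit. Pseudorandom functions show that a gap must remain. Is a secret key the only thing that a learner in Optiland has to miss?

\section*{AI Methodology Statement}

This paper, including its proofs, was written by an AI model. The proofs have not been refereed or formally verified.

\appendix

\section{Proof of Lemma~\ref{senslem}}
\label{sensapp}

A \emph{$p$-random restriction} independently leaves each variable free with probability $p$ and otherwise sets it to a uniform bit. We use H{\aa}stad's switching lemma in the following form.

\begin{theorem}[{\cite{Has86}, see~\cite[Section 4.4]{OD14}}]
If $F$ is a DNF or CNF of width at most $w$ and $p\leq1/5$, then after a $p$-random restriction $F$ requires decision-tree depth at least $r$ with probability at most $(5pw)^r$.
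\end{theorem}

Let $r=2m$ and $p=1/(20m)$, and apply $k$ independent $p$-random restrictions in turn. Suppose that before the $i$th restriction, every input to the $i$th layer from the bottom has a decision tree of depth at most $r$. Then each gate in that layer is a DNF or CNF of width at most $r$. After the restriction it has a decision tree of depth at most $r$, except with probability $(5pr)^r=2^{-2m}$. By a union bound over the gates, the restricted $F$ has a decision tree of depth at most $r$ except with probability $2^{-m}$.

The combined restriction is $p^k$-random. We can generate it by choosing a uniform $u$, leaving each coordinate free with probability $p^k$, and setting the others according to $u$. Suppose the sensitivity of $F$ at $u$ is at least $(20m)^{k+1}$. The number of sensitive coordinates left free is binomial with mean at least $20m$. By Chebyshev's inequality it is at least $10m$ with probability at least $1/2$. A decision tree for the restricted function must query all of these coordinates on input $u$, so it has depth more than $r$.

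So if $\beta$ is the probability that the sensitivity at $u$ is at least $(20m)^{k+1}$, then $\beta/2\leq2^{-m}$. \qed

\begin{thebibliography}{GGKT05}

\bibitem[AF09]{AF09}
L.~Antunes and L.~Fortnow. Worst-case running times for average-case algorithms. In \emph{Conference on Computational Complexity}, 2009.

\bibitem[AFMV06]{AFMV06}
L.~Antunes, L.~Fortnow, D.~van Melkebeek and N.~V. Vinodchandran. Computational depth: Concept and applications. \emph{Theoretical Computer Science}, 354(3), 2006.

\bibitem[AIK22]{AIK22}
S.~Aaronson, D.~Ingram and W.~Kretschmer. The acrobatics of BQP. In \emph{Computational Complexity Conference}, 2022.

\bibitem[BF90]{BF90}
D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.

\bibitem[BM09]{BM09}
B.~Barak and M.~Mahmoody-Ghidary. Merkle puzzles are optimal. In \emph{CRYPTO}, 2009.

\bibitem[Che11]{Che11}
G.~K. Chesterton. The sign of the broken sword. In \emph{The Innocence of Father Brown}. Cassell, 1911.

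\bibitem[For22]{For22}
L.~Fortnow. Fifty years of P vs.\ NP and the possibility of the impossible. \emph{Communications of the ACM}, 65(1), 2022.

\bibitem[For26]{For26}
L.~Fortnow. How does machine learning manage complexity? arXiv preprint, 2026.

\bibitem[GGKT05]{GGKT05}
R.~Gennaro, Y.~Gertner, J.~Katz and L.~Trevisan. Bounds on the efficiency of generic cryptographic constructions. \emph{SIAM Journal on Computing}, 35(1), 2005.

\bibitem[GNO26]{GNO26}
H.~Goldberg, M.~Nanashima and I.~C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

\bibitem[Gol04]{Gol}
O.~Goldreich. \emph{Foundations of Cryptography}, Volumes I and II. Cambridge University Press, 2001 and 2004.

\bibitem[H{\aa}s86]{Has86}
J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.

\bibitem[HILL99]{HILL99}
J.~H{\aa}stad, R.~Impagliazzo, L.~Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28(4), 1999.

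\bibitem[HN21]{HN21}
S.~Hirahara and M.~Nanashima. On worst-case learning in relativized Heuristica. In \emph{FOCS}, 2021.

\bibitem[HN22]{HN22}
S.~Hirahara and M.~Nanashima. Finding errorless Pessiland in error-prone Heuristica. In \emph{Computational Complexity Conference}, 2022.

\bibitem[HN23]{HN23}
S.~Hirahara and M.~Nanashima. Learning in Pessiland via inductive inference. In \emph{FOCS}, 2023.

\bibitem[IK10]{IK10}
R.~Impagliazzo and V.~Kabanets. Constructive proofs of concentration bounds. In \emph{RANDOM}, 2010.

\bibitem[Imp95]{Imp95}
R.~Impagliazzo. A personal view of average-case complexity. In \emph{Structure in Complexity Theory Conference}, 1995.

\bibitem[Imp11]{Imp11}
R.~Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. In \emph{Conference on Computational Complexity}, 2011.

\bibitem[IR89]{IR89}
R.~Impagliazzo and S.~Rudich. Limits on the provable consequences of one-way permutations. In \emph{STOC}, 1989.

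\bibitem[KQST23]{KQST23}
W.~Kretschmer, L.~Qian, M.~Sinha and A.~Tal. Quantum cryptography in Algorithmica. In \emph{STOC}, 2023.

\bibitem[KQT25]{KQT25}
W.~Kretschmer, L.~Qian and A.~Tal. Quantum-computable one-way functions without one-way functions. In \emph{STOC}, 2025.

\bibitem[LMP25]{LMP25}
Y.~Liu, N.~Mazor and R.~Pass. On white-box learning and public-key encryption. In \emph{ITCS}, 2025.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[RR97]{RR97}
A.~Razborov and S.~Rudich. Natural proofs. \emph{Journal of Computer and System Sciences}, 55(1), 1997.

\bibitem[Unr07]{Unr07}
D.~Unruh. Random oracles and auxiliary input. In \emph{CRYPTO}, 2007.

\bibitem[VZ12]{VZ12}
S.~Vadhan and C.~J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In \emph{STOC}, 2012.

\bibitem[Wee06]{Wee06}
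H.~Wee. Finding Pessiland. In \emph{Theory of Cryptography Conference}, 2006.

\end{thebibliography}

\end{document}
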